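# Local Saddle Point Optimization: A Sharp Threshold for Curvature Exploitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient and negative curvature steps find a local minimum of any strict-saddle function in a dimension-free number of iterations. Adolphs, Daneshmand, Lucchi and Hofmann proposed using the same information to reach locally optimal saddle points of min-max problems, and left global convergence open. We determine when this can be done efficiently in games where each player always faces a strict-saddle landscape. Such games always have locally optimal saddle points, and we count them exactly. The cost of finding one undergoes a phase transition at an explicit value of the interaction strength $\|\nabla^2_{xy}f\|$. Below this value, curvature exploitation converges globally, with a number of queries that is dimension-free and polylogarithmic in the accuracy. Above it, every randomized algorithm needs $e^{\Omega(d)}$ queries at constant accuracy. The lower bound allows derivatives of all orders and exact best responses, and it holds even when each player always has a single local optimum. First-order stationary points remain easy to find on both sides of the threshold.

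## 1 INTRODUCTION

This paper is about the problem

$$\min_{x\in\mathbb R^k}\ \max_{y\in\mathbb R^d}\ f(x,y),\tag{1}$$

where $f$ is smooth and may be nonconvex in $x$ and nonconcave in $y$. The goal is a *locally optimal saddle point*, also called a local Nash equilibrium. This is a pair $(x^*,y^*)$ such that, for all nearby $x$ and $y$,

$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*).\tag{2}$$

For minimization, the corresponding question has a well-known answer. Suppose that every nearly stationary point is either close to a nondegenerate minimum or has a direction of markedly negative curvature. Under this *strict-saddle property*, local methods find a local minimum efficiently [13, 25].

Adolphs et al. [1] began to carry this approach over to problem (1). They showed that gradient descent/ascent can be attracted to stationary points that violate (2), and they removed these attractors by adding steps along extreme eigenvectors of the two Hessian blocks. Their guarantee concerns the limit of a run that happens to converge. It leaves open whether a solution exists and whether curvature leads to one in reasonable time.

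We answer both questions for games in which each player has the property that makes minimization easy. Let $\mu_x,\mu_y$ bound from below the curvature at the players' local optima. Let $\gamma_x,\gamma_y$ bound from below the curvature that they can exploit at their other stationary points. Let $\beta$ bound the interaction $\|\nabla^2_{xy}f\|$ from above, and put

$$\beta_c=\sqrt{\max\{\mu_x\mu_y,\ \gamma_x\mu_y,\ \mu_x\gamma_y\}}.\tag{3}$$

We prove three results.

- **Existence (Theorem 6).** The two players have fixed numbers $N_x,N_y\ge1$ of local optima, and the game has exactly $N_xN_y$ locally optimal saddle points.
- **Below the threshold (Theorem 8).** If $\beta<\beta_c$, one of these points can be found to accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ second-order queries, in any dimension.
- **Above the threshold (Theorem 10).** For every $\beta>\beta_c$, any randomized algorithm needs $e^{\Omega(d)}$ queries at constant accuracy.

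The third result is the main one. In its hard instances neither player ever has a spurious local optimum, and the solution is a unique, nondegenerate, global saddle point. Stationary points can be found with a dimension-free number of queries (Lemma 9), and every undesired one is exposed by a large eigenvalue. The exponential cost therefore comes entirely from asking for the correct signs of curvature.

## 2 RELATED WORK

**Asymptotic Convergence.** Undesired attractors of gradient dynamics were identified in [1, 9], and a further method for avoiding them was given in [22]. Common algorithms can cycle [17, 20], and in general a local Nash equilibrium need not exist [19]. Recent methods have only local minimax points as limits [6, 18], and [18] obtains almost sure global convergence through random restarts. Local minimax points form a larger set, which includes the undesired attractor in the example of Section 4.

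**Non-asymptotic Convergence.** Rates are known when one or both players satisfy a Polyak–Łojasiewicz inequality [23, 26]. That condition excludes saddles from the player's own landscape. Grimmer et al. [14] analyze one algorithm, the proximal point method, as a function of the interaction strength.

On the negative side, finding first-order stationary points of constrained problems is PPAD-hard and takes exponentially many queries. This was shown for coupled constraints in [10] and for product constraints in [2, 3]. These bounds cannot apply to our class, in which first-order stationarity is easy. Hazan and Koren [15] prove a lower bound for matrix games with best-response oracles, where the strategies carry no smooth landscape.

Our lower bound starts from the hidden-path construction of Hirsch, Papadimitriou and Vavasis [16], with vertices taken from a code as in Rubinstein [24]. The argument that a query reveals at most one new vertex is standard; compare [5]. The new step is Theorem 13, which realizes a fixed-point problem as the best-response map of a zero-sum game with strict-saddle landscapes, at the smallest possible interaction strength.

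**Negative Curvature Exploitation.** The descent routine of Section 5 is standard [8]. So are the two ideas that we combine with it: contraction of best responses [4], and second-order descent on an envelope function, used in [21] for strongly concave problems. We apply both along branches of local optima, which requires no convexity or concavity.

## 3 PRELIMINARIES

Norms are Euclidean or the induced operator norms, and $B(z,r)$ is an open ball.

**Definitions.** Below, $\rho$ is the Lipschitz constant of the Hessian.

**Definition 1.** A point is a *locally optimal saddle point* if (2) holds in a neighbourhood of it. It is an *$\varepsilon$-saddle* if

$$\|\nabla f\|\le\varepsilon,\qquad \nabla_x^2f\succeq-\sqrt{\rho\varepsilon}\,I,\qquad \nabla_y^2f\preceq\sqrt{\rho\varepsilon}\,I.$$

Every point within distance $\min\{\varepsilon/L,\sqrt{\varepsilon/\rho}\}$ of a locally optimal saddle point is an $\varepsilon$-saddle, where $L$ is the Lipschitz constant of the gradient.

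**Definition 2** (cf. [13]). A function $g$ is *$(\alpha,\mu,\gamma)$-strict* if, at every point where $\|\nabla g\|\le\alpha$, either $\nabla^2g\succeq\mu I$ or $\lambda_{\min}(\nabla^2g)\le-\gamma$.

**Assumptions.** All parameters below are positive.

**Assumption 3** (Smoothness). The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $\|\nabla^2_{xy}f\|\le\beta$ everywhere.

**Assumption 4** (Strict-saddle game). Every function $f(\cdot,y)$ is $(\alpha,\mu_x,\gamma_x)$-strict, and every function $-f(x,\cdot)$ is $(\alpha,\mu_y,\gamma_y)$-strict. Each of these functions attains its infimum and has all its critical points in $B(0,R)$.

**Oracles.** A *second-order query* returns $f$, $\nabla f$ and $\nabla^2f$ at a point. A *full query* at $(x,y)$ returns the derivatives of $f$ of all orders, a global minimizer of $f(\cdot,y)$, and a global maximizer of $f(x,\cdot)$. Our algorithms use second-order queries. The lower bound allows full queries.

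## 4 EXISTENCE AND UNDESIRED STABILITY

**Response Branches.** In a strict-saddle game, a local optimum of one player can neither appear nor disappear when the opponent moves.

**Lemma 5.** *Under Assumptions 3 and 4 there are finitely many $C^1$ maps $X_1,\dots,X_{N_x}:\mathbb R^d\to B(0,R)$, with $N_x\ge1$ and disjoint graphs, whose values at $y$ are exactly the local minima of $f(\cdot,y)$. Each is $(\beta/\mu_x)$-Lipschitz. Likewise, the local maxima of $f(x,\cdot)$ are given by $(\beta/\mu_y)$-Lipschitz maps $Y_1,\dots,Y_{N_y}$.*

**Theorem 6.** *Under Assumptions 3 and 4, each pair of branches $(X_i,Y_j)$ has exactly one solution of $x=X_i(y)$, $y=Y_j(x)$. Hence there are exactly $N_xN_y$ locally optimal saddle points. If $N_x=N_y=1$, the unique one satisfies (2) for all $x$ and $y$.*

**Example.** The simplest local model of an undesired stationary point is

$$f(x,y)=-\tfrac{\gamma}{2}x^2+\beta xy-\tfrac{\mu}{2}y^2 .$$

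Consider the gradient descent/ascent flow in which $y$ moves $\tau>\gamma/\mu$ times as fast as $x$. Its Jacobian has trace $\gamma-\tau\mu<0$ and determinant $\tau(\beta^2-\gamma\mu)$. So the origin attracts exactly when $\beta^2>\gamma\mu$, although it is a maximum in $x$. The undesired point in the example of [1] has a Hessian of this type, with the players exchanged.

This explains the last two terms in (3). They mark the interaction at which the opponent's reaction can cancel a player's negative curvature. The first term marks the interaction at which the composition of two branches may stop being a contraction.

## 5 CURVATURE EXPLOITATION BELOW THE THRESHOLD

**Extreme Curvature Descent.** Let $g$ be $(\alpha,\mu,\gamma)$-strict, with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian, and put $\alpha_0=\min\{\alpha,\mu^2/(8\rho)\}$. Given an estimate $\hat g$ of the gradient and a symmetric estimate $\hat H$ of the Hessian at $x$, update

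$$x^+=\begin{cases}x-\hat g/L,&\|\hat g\|>\alpha_0/2,\\ x+(\gamma/\rho)\,w,&\|\hat g\|\le\alpha_0/2\ \text{ and }\ \lambda_{\min}(\hat H)<0.\end{cases}\tag{4}$$

Here $w$ is a unit eigenvector for $\lambda_{\min}(\hat H)$ with $\langle\hat g,w\rangle\le0$. Once neither case applies, continue with gradient steps only.

**Lemma 7.** *Suppose both estimates have error at most $\varepsilon'\le\min\{\alpha_0/8,\ \mu/2,\ \gamma/8,\ \gamma^2/(24\rho)\}$.*

1. *Each step (4) decreases $g$ by at least $\min\{\alpha_0^2/(16L),\ \gamma^3/(6\rho^2)\}$.*
2. *When neither case applies, $x$ is within $\mu/(4\rho)$ of a local minimum.*
3. *From any point within $\mu/(2\rho)$ of a local minimum $\bar x$, a gradient step stays within that distance and satisfies $\|x^+-\bar x\|\le(1-\frac{\mu}{2L})\|x-\bar x\|+\varepsilon'/L$.*

**Algorithm.** Take the starting point as the origin. Run (4) on $f(\cdot,0)$ and on $-f(0,\cdot)$. This selects branches $X$ and $Y$, which can then be evaluated elsewhere by continuation. What follows depends on which term attains the maximum in (3).

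- If it is $\mu_x\mu_y$, iterate $x\leftarrow X(Y(x))$.
- If it is $\gamma_x\mu_y$, run (4) on the envelope $\varphi(x)=f(x,Y(x))$.
- If it is $\mu_x\gamma_y$, do the same with the players exchanged.

We write $P$ for any quantity bounded by a fixed polynomial in the parameters of Assumptions 3 and 4 and their reciprocals. In Theorem 8 it may also be polynomial in $1/(\beta_c-\beta)$. It never depends on $k$ or $d$.

**Theorem 8.** *Let Assumptions 3 and 4 hold with $\beta<\beta_c$, and let $\varepsilon\in(0,1)$. The algorithm returns a point within distance $\varepsilon$ of a locally optimal saddle point after $P\log^2(2/\varepsilon)$ second-order queries.*

**Arbitrary Interaction.** If one player never meets the negative curvature alternative of Definition 2, that player's $\gamma$ can be taken arbitrarily large, and Theorem 8 covers every $\beta$. In general, the following bounds remain available.

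**Lemma 9.** *Let Assumptions 3 and 4 hold with any $\beta$, and let $\varepsilon\in(0,1)$. A point with $\|\nabla f\|\le\varepsilon$ can be found with $P\varepsilon^{-2}\log(2/\varepsilon)$ second-order queries. An $\varepsilon$-saddle can be found with $(P/\varepsilon)^{\min\{k,d\}+1}$ second-order queries.*

## 6 HARDNESS ABOVE THE THRESHOLD

**Lower Bound.** The second bound of Lemma 9 comes from exhaustive search. Above the threshold, its exponential dependence on the dimension is unavoidable.

**Theorem 10.** *Fix $\mu_x,\mu_y,\gamma_x,\gamma_y>0$ and $\beta>\beta_c$. There are constants $L,\rho,R,\alpha,\varepsilon,c_0>0$, depending only on these five numbers, with the following property. For every sufficiently large $d$ there is a distribution over $C^\infty$ functions on $\mathbb R^d\times\mathbb R^d$ such that:*

1. *Every function in its support satisfies Assumptions 3 and 4 with $N_x=N_y=1$. Its derivatives of each positive order are bounded independently of $d$.*
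2. *Every randomized algorithm making at most $e^{c_0d}$ full queries outputs an $\varepsilon$-saddle with probability at most $e^{-c_0d}$.*

**A Hard Fixed-Point Problem.** The proof has two parts. The first is a smooth, almost nonexpansive version of the construction in [16]. Fix $\eta\in(0,1/10)$.

**Definition 11.** A $C^\infty$ map $G:\mathbb R^n\to\mathbb R^n$ is *admissible*, with constants $\delta,c\in(0,1)$ and $C_2,C_3,\dots$, if there is a point $u^*$ such that:

1. $\|G\|\le4$, $\|DG\|\le1+\eta$, and $\|D^jG\|\le C_j$ for $j\ge2$.
2. $G=u^*$ on $B(u^*,3\delta)$.
3. If $\|u-G(v)\|<c$ and $\|v-G(u)\|<c$, then $u,v\in B(u^*,\delta)$.

**Lemma 12.** *There is $c_1>0$ such that, for all large $n$, there is a random admissible map $G$ with the following property. Its constants depend only on $\eta$. An algorithm that obtains $G$ and all its derivatives at $e^{c_1n}$ adaptively chosen points queries the closure of $B(u^*,3\delta)$ with probability at most $e^{-c_1n}$.*

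**From Maps to Games.** The second part makes $G$ the best-response map of both players. The obvious payoff $\|u-G(v)\|^2-\|v-G(u)\|^2$ does not achieve this, because the term meant for one player also distorts the landscape of the other.

We give each player four more coordinates,

$$x=(u,s,a),\qquad y=(v,t,b),\qquad u,v\in\mathbb R^n,\quad s,a,t,b\in\mathbb R^2.$$

The variables $s$ and $t$ are held near a large circle. The variable $b$ tries to copy $s$, magnified by a factor $\kappa$, and $a$ tries to copy $t$ in the same way.

The payoff switches according to which player is tracking the other more closely. When the minimizer is well ahead, it sees only a bowl centred at $u=G(v)$. Otherwise it can gain by moving $s$ around the circle, away from the opponent's copy. At the angle where this move has no first-order effect, it has curvature about $-\kappa^2$. The distortion therefore creates only strict saddles.

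**Theorem 13.** *Let $G$ be admissible and $\kappa\ge1$. There is a $C^\infty$ function $f$ on $\mathbb R^{n+4}\times\mathbb R^{n+4}$ with $f(x,y)=-f(y,x)$ and the following properties.*

1. *$\|\nabla^2_{xy}f\|\le\kappa+2\eta$, and the derivatives of $f$ of each positive order are bounded.*
2. *Every $f(\cdot,y)$ is coercive and $(\alpha,1-\eta,(\kappa-2\eta)^2)$-strict, with all critical points in $B(0,R)$.*
3. *Every $f(\cdot,y)$ has exactly one local minimum. Its first block is $G(v)$, and its other blocks do not depend on $G$.*
4. *If $\|\nabla_xf\|\le\alpha$ and $\nabla_x^2f\succ0$, then $\|u-G(v)\|<c$.*
5. *If $u$ and $v$ lie outside the closure of $B(u^*,3\delta)$, then $f$ and its derivatives at $(x,y)$ are determined by $G$ and its derivatives at $u$ and $v$.*

*The numbers $\alpha,R>0$ and the derivative bounds depend only on $\eta$, $\kappa$ and the constants of $G$.*

## 7 CONCLUSION

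Strict-saddle landscapes guarantee that locally optimal saddle points exist. Curvature exploitation reaches one efficiently when $\beta<\beta_c$, and no algorithm does so on all games when $\beta>\beta_c$. Unlike in minimization, passing from first-order to second-order optimality can cost an exponential factor.

The boundary case $\beta=\beta_c$ is not settled here. The constants in Theorem 10 deteriorate as $\beta$ decreases to $\beta_c$, and we have not tried to optimize them.

# APPENDIX

## A Theoretical Analysis

### A.1 Lemma 5 (Response branches)

*Proof.* By strictness, the local minima of the functions $f(\cdot,y)$ form the set

$$\mathcal M=\{(x,y):\nabla_xf=0,\ \nabla_x^2f\succeq\mu_xI\}.$$

This set is closed and bounded in $x$, so its projection to $y$ is proper. The projection is onto because each $f(\cdot,y)$ attains its infimum.

Near a point of $\mathcal M$, the implicit function theorem describes the solutions of $\nabla_xf=0$ as a $C^1$ graph over $y$. On this graph $\nabla_x^2f$ is positive definite by continuity, and hence at least $\mu_xI$ by strictness. So the projection is a local homeomorphism.

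A proper local homeomorphism onto $\mathbb R^d$ is a finite covering, and a covering of a simply connected manifold is trivial [12]. Its sheets are the graphs of the $X_i$. Finally, $DX_i=-(\nabla_x^2f)^{-1}\nabla^2_{xy}f$ has norm at most $\beta/\mu_x$. The argument for the maximizer is symmetric. ∎

### A.2 Theorem 6 (Number of locally optimal saddle points)

*Proof.* We use an index count of the kind introduced in [11]. Fix branches $X,Y$, and consider $x\mapsto x-X(Y(x))$ on $B(0,R+1)$. The homotopy $x-\lambda X(Y(x))$, $\lambda\in[0,1]$, has no zero on the boundary. So this map has Brouwer degree one.

At a zero, write $A=\nabla_x^2f$, $B=\nabla^2_{xy}f$ and $C=\nabla_y^2f$, evaluated at $(x,Y(x))$. The Jacobian there is

$$I-DX\,DY=A^{-1}\left(A-BC^{-1}B^\top\right).$$

Its determinant is positive, since $A\succ0$ and $C\prec0$. When all zeros are nondegenerate, the degree is the sum of the signs of these determinants [7]. Hence there is exactly one zero.

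Every locally optimal saddle point lies on exactly one pair of branches, which gives the count. If $N_x=N_y=1$, each player's only local optimum is global, because the global optimum is attained. ∎

### A.3 Lemma 7 (Extreme curvature descent)

*Proof.* In the first case of (4) we have $\varepsilon'\le\|\hat g\|/4$. So $g$ decreases by at least

$$\frac{\|\hat g\|^2}{2L}-\frac{\varepsilon'\|\hat g\|}{L}\ge\frac{\|\hat g\|^2}{4L}\ge\frac{\alpha_0^2}{16L}.$$

Otherwise $\|\nabla g(x)\|\le\alpha_0$, and the sign of $\lambda_{\min}(\hat H)$ identifies which alternative of Definition 2 holds. If the sign is negative, then $w^\top\nabla^2g(x)w\le-\gamma+2\varepsilon'\le-3\gamma/4$. By Taylor's theorem, $g$ changes by at most

$$\left(\tfrac1{24}-\tfrac38+\tfrac16\right)\gamma^3/\rho^2=-\gamma^3/(6\rho^2).$$

If neither case applies, then $\nabla^2g(x)\succeq\mu I$, so $g$ is $(\mu/2)$-strongly convex on $B(x,\mu/(2\rho))$. Since $\alpha_0\le\mu^2/(8\rho)$, we have $g\ge g(x)$ on the boundary of this ball. So there is an interior minimizer, and its distance from $x$ is at most $2\alpha_0/\mu\le\mu/(4\rho)$.

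At any local minimum $\bar x$, strictness gives $\nabla^2g\succeq\mu I$. Within distance $\mu/(2\rho)$ of $\bar x$, the Hessian therefore has eigenvalues in $[\mu/2,L]$. This gives the contraction estimate. The step stays in that ball because $\varepsilon'\le\mu^2/(4\rho)$. ∎

### A.4 Theorem 8 and Lemma 9 (Upper bounds)

*Proof.* **Evaluating a branch.** The initial gaps of $f(\cdot,0)$ and $-f(0,\cdot)$ are at most $LR^2/2$. By Lemma 7, $P$ queries locate $X(0)$ to within $\mu_x/(4\rho)$ and $Y(0)$ to within $\mu_y/(4\rho)$, for some branches $X,Y$.

To evaluate $X(y)$, walk from $0$ to $y$ in increments of length at most $\mu_x^2/(4\rho\beta)$. Each increment moves $X$ by at most $\mu_x/(4\rho)$. By Lemma 7(3), $O(L/\mu_x)$ gradient steps restore the accuracy $\mu_x/(4\rho)$. Further steps at the endpoint give any accuracy $\varepsilon'\in(0,1)$. For $\|y\|\le P$ the total cost is $P\log(2/\varepsilon')$. The same holds for $Y$.

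**The envelope.** With all derivatives taken at $(x,Y(x))$, and in the notation of A.2,

$$\nabla\varphi=\nabla_xf,\qquad \nabla^2\varphi=A-BC^{-1}B^\top,\qquad A\preceq\nabla^2\varphi\preceq A+\frac{\beta^2}{\mu_y}I.\tag{5}$$

Since $C\preceq-\mu_yI$ and $Y$ is Lipschitz, both $\nabla\varphi$ and $\nabla^2\varphi$ are $P$-Lipschitz. For $\|x\|\le P$, they can be computed to accuracy $\varepsilon'$ with $P\log(2/\varepsilon')$ queries.

We also have $\varphi(x)\ge\min f(\cdot,Y(x))$, which is a value of $f$ on $B(0,R)\times B(0,R)$. This product contains a stationary point by Theorem 6, so $f$ varies by $O(LR^2)$ on it. Hence $\varphi(0)-\inf\varphi=O(LR^2)$.

**The case $\beta_c^2=\mu_x\mu_y$.** The map $X\circ Y$ is a contraction with factor $\beta^2/\beta_c^2$. Perform $P\log(2/\varepsilon)$ iterations, each to accuracy $\varepsilon/P$. This approximates its fixed point $x^*$, and then $Y(x^*)$, as closely as required.

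**The case $\beta_c^2=\gamma_x\mu_y$.** By (5), $\varphi$ is $(\alpha,\mu_x,\gamma_x-\beta^2/\mu_y)$-strict. Apply Lemma 7 with the constants of $\varphi$ and with $\varepsilon'=\varepsilon/P$. There are at most $P$ steps of type (4). Each has length at most $P$, by the decrease estimate in A.3, so the iterates have norm at most $P$.

Another $P\log(2/\varepsilon)$ gradient steps come within $\varepsilon/P$ of a local minimum $\bar x$ of $\varphi$. At $(\bar x,Y(\bar x))$ we have $\nabla_xf=0$, and (5) excludes $\lambda_{\min}(A)\le-\gamma_x$. So $A\succeq\mu_xI$, and this point is a locally optimal saddle point. The third case is symmetric, and Theorem 8 follows.

**Arbitrary $\beta$.** Gradient descent on $\varphi$, with gradient errors at most $\varepsilon/16$, finds $x$ with $\|\nabla\varphi(x)\|\le\varepsilon/2$ in $P\varepsilon^{-2}$ steps. Since $\nabla f(x,Y(x))=(\nabla\varphi(x),0)$, this gives the first claim of Lemma 9.

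For the second claim, assume $k\le d$ by symmetry. Take an $(\varepsilon/P)$-net of $B(0,R)\subset\mathbb R^k$, evaluate $Y$ on it to accuracy $\varepsilon/P$, and test Definition 1. By Theorem 6, some point passes. ∎

### A.5 Lemma 12 (A hard admissible map)

Here and below, $\Pi$ is a smooth radial map that is the identity on $B(0,3)$, satisfies $\|\Pi\|\le4$, and has symmetric Jacobian with eigenvalues in $[0,1]$. We use one radial profile, constant for large radii, in every dimension.

*Proof.* **The path.** Choose three orthogonal subspaces of $\mathbb R^n$ of dimension $\lfloor n/3\rfloor$. In each, fix $M=e^{\Omega(n)}$ unit vectors, called codewords, whose pairwise inner products are at most $1/100$ in absolute value. Random unit vectors have this property, by concentration and a union bound.

Put $N=\lfloor M^{1/3}\rfloor$. Draw $e_1,\dots,e_N$ uniformly without replacement, taking $e_i$ from the subspace with index $i\bmod3$. Any three consecutive vectors are orthonormal.

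Consider the polygon that equals $\ell e_1$ for $\ell\le1$, passes through $e_i$ at $\ell=i$, and continues its last segment beyond $N$. Convolve it with an even mollifier supported in $[-\frac18,\frac18]$. On $[-1,N]$ this gives a curve

$$\Gamma(\ell)=\sum_jw_j(\ell)e_j,\qquad \sum_jjw_j(\ell)=\ell,\qquad \sum_jw_j(\ell)=1\ \text{ for }\ell\ge\tfrac98 .$$

Its derivatives of each order are bounded by absolute constants. Let $i$ be the positive integer nearest to $\ell$, rounding ties up. Only $w_{i-1},w_i,w_{i+1}$ can be nonzero near $\ell$, and $w_i(\ell)\ge3/8$ if $\ell\ge1/2$.

For $\ell\ge1/2$, put $j_0=\max\{i-2,0\}$ and $m=\sum_{|j-i|\le1}(j-j_0)e_j$, omitting indices outside $[1,N]$. The two sum identities give

$$\|m\|\le4,\qquad\langle m,\Gamma(\ell)\rangle=\ell-j_0\ge\tfrac12,\qquad\langle m,\Gamma'(\ell)\rangle=1.\tag{6}$$

**The tube.** For an absolute constant $c'>0$,

$$\|\Gamma(\ell)-\Gamma(\ell')\|\ge c'\min\{|\ell-\ell'|,1\}.\tag{7}$$

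Indeed, at most six codewords are involved, and their Gram matrix is at least $0.95I$. So it suffices to compare coefficient vectors. If $|\ell-\ell'|\ge4$, these have disjoint supports and one of them sums to one. Otherwise use

$$\sum_j(j-j_1)\bigl(w_j(\ell)-w_j(\ell')\bigr)=\ell-\ell',$$

with $j_1=0$ if $\min\{\ell,\ell'\}<2$ and $j_1=\lfloor\ell\rfloor$ otherwise. The weights $j-j_1$ that occur are bounded, which proves (7).

For a small absolute constant $h\le1/20$, let

$$\mathcal T=\{\Gamma(\ell)+\nu:\ -\tfrac12<\ell<N-\tfrac18,\ \nu\perp\Gamma'(\ell),\ \|\nu\|<h\}.$$

For $u=\Gamma(\ell)+\nu\in\mathcal T$, inequality (7) confines the parameter of any nearest point on $\Gamma$ to within $2h/c'$ of $\ell$. On that interval, $\frac12\|u-\Gamma(\cdot)\|^2$ has second derivative at least $c'^2/2$ if $h$ is small. So $\ell$ and $\nu$ are determined by $u$. By the implicit function theorem in the scalar variable $\ell$, the set $\mathcal T$ is open, and $\ell,\nu$ are smooth with derivative bounds independent of $n$ and $N$.

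**The vector field.** Put $\ell^*=N-\frac12$ and $u^*=\Gamma(\ell^*)$. Choose the following smooth functions, with absolute bounds on their values and derivatives over the tube.

- $a_0(\ell)=-\ell$ for $\ell\le\frac12$, and $a_0(\ell)\le-\frac12$ for $\ell\ge\frac12$.
- $a_1=a_0$ outside $(-\frac14,N-\frac14)$. Also $a_1(\ell)=\ell^*-\ell$ for $|\ell-\ell^*|\le\frac18$, and $|a_1|\ge\frac18$ elsewhere.
- $a(\ell,\nu)$ interpolates between $a_1$, for $\|\nu\|\le h/4$, and $a_0$, for $\|\nu\|\ge h/2$.
- $\chi_0\in[0,1]$ is compactly supported in $\mathcal T$. It is a function of $\ell$ and $\|\nu\|$ that equals one on the *core* $\{-\frac14\le\ell\le N-\frac14,\ \|\nu\|\le h/2\}$.

Define

$$V(u)=-(1-\chi_0)\,u+\chi_0\,(a\Gamma'(\ell)-\nu).$$

The curve is straight for $|\ell-\ell^*|\le\frac18$, so $V(u)=u^*-u$ there whenever $\|\nu\|\le h/4$. In particular, this holds on $B(u^*,h/4)$. Outside this ball, $\|V\|$ is bounded below by an absolute constant, as three cases show.

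- In the core, $\|V\|^2=a^2\|\Gamma'\|^2+\|\nu\|^2$. Either $\|\nu\|\ge h/4$, or $|a|\ge\frac18$, or $V=u^*-u$.
- Outside the core, suppose that $u\notin\mathcal T$ or $\ell\le\frac12$. Then $V=-u$ and $\|u\|\ge h/2$.
- At the remaining points $a=a_0\le-\frac12$. Then (6) gives $\langle V,m\rangle\le-\frac12+4h\le-\frac14$.

**The map.** Choose $\delta=\delta(\eta)$ and a smooth nonincreasing function $\lambda$ with $\lambda=1$ on $[0,3\delta]$, $\lambda=0$ on $[h/4,\infty)$, and $-\varrho\lambda'(\varrho)\le\eta$ for all $\varrho$. Such a cutoff exists when $\log(h/\delta)$ is large. Choose $\tau=\tau(\eta)\in(0,1)$ so that $\tau\|DV\|\le\eta$ everywhere and $\tau\|V\|\le1$ on $B(0,2)$. Set

$$G(u)=\Pi\Bigl(u+\bigl(\tau+(1-\tau)\lambda(\|u-u^*\|)\bigr)V(u)\Bigr).$$

On $B(u^*,h/4)$ this equals $u^*+(1-\tau)(1-\lambda)(u-u^*)$, whose Jacobian is symmetric with eigenvalues in $[0,1+\eta]$. On the rest of $B(0,2)$ it equals $u+\tau V(u)$. Outside $B(0,2)$ it equals $\Pi((1-\tau)u)$. This proves properties 1 and 2 of Definition 11.

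The same formulas show that the symmetric part of $DG$ is positive semidefinite. They also show that $\|u-G(u)\|\ge3c$ outside $B(u^*,\delta)$, for some $c=c(\eta)\in(0,1)$. Suppose now that $\|u-G(v)\|<c$ and $\|v-G(u)\|<c$. Then

$$\|u-v\|^2\le\langle u-v+G(u)-G(v),\,u-v\rangle\le2c\|u-v\|.$$

Hence $\|u-G(u)\|<3c$ and $\|v-G(v)\|<3c$, which gives property 3.

**The query bound.** Say that $u$ *touches* a codeword $e$ if $\|u\|\le2$ and $\langle u,e\rangle\ge\frac14$. If $u$ touches $J$ codewords, summing them gives $J/4\le2\sqrt{J+J^2/100}$, so $J\le200$.

A point of $\mathcal T$ with $\ell\ge\frac12$ touches $e_i$, where $i$ is the integer nearest to $\ell$. Suppose that $1\le j\le N-2$ and that $u$ touches none of $e_{j+1},\dots,e_N$. Then $u\notin\mathcal T$ or $\ell(u)<j+\frac12$. So $G$ and its derivatives at $u$ can be computed from $e_1,\dots,e_{j+1}$, and $u$ lies outside the closure of $B(u^*,3\delta)$.

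Fix the algorithm's random seed, and answer its $j$-th query as if it touched none of $e_{j+1},\dots,e_N$. In this simulated run, the $j$-th query depends only on $e_1,\dots,e_j$. It therefore touches a later vertex with probability at most $200N/(M-N)$. With probability at least $1-200N^2/(M-N)=1-e^{-\Omega(n)}$, this happens to none of the first $N-2$ queries. On that event the simulated run is the true run, and it misses the closed ball. ∎

### A.6 Theorem 13 (Realizing a map as a best response)

*Proof.* The construction has a small parameter $r>0$, fixed at the end, and we put

$$\xi=r^2,\qquad\alpha=r^3.$$

The symbols $O(\cdot)$ and $o(1)$ refer to $r\to0$. They depend only on $\eta$, $\kappa$ and the constants of $G$. In particular, they are uniform in $n$ and in the point considered. All auxiliary functions are smooth, and cutoffs take values in $[0,1]$.

**Tracking errors.** Choose a radial cutoff $\zeta_2$ on $\mathbb R^2$ with $\zeta_2=1$ on $B(0,20)$ and $|\langle\nabla\zeta_2(z),z\rangle|\le\frac14$, supported in $B(0,Z)$ for an absolute constant $Z$. The radius of the circle will be $R_0=4Z/\eta$.

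Put $S(s)=\kappa R_0\Pi(s/R_0)$. This map is bounded and $\kappa$-Lipschitz, and $S(s)=\kappa s$ for $\|s\|\le3R_0$. The players' tracking errors are

$$p=\|u-G(v)\|^2+\|a-S(t)\|^2,\qquad q=\|v-G(u)\|^2+\|b-S(s)\|^2.$$

Let $\sigma$ be nondecreasing, with $\sigma=0$ on $[0,\frac13]$ and $\sigma(1-\lambda)=1-\sigma(\lambda)$. Put $\theta=\sigma(p/(p+q))$. Then $\theta$ is nondecreasing in $p$ and nonincreasing in $q$, and it vanishes when $2p\le q$.

**The switching payoff.** Let $H(z)=\|z\|^2/(1+\|z\|^2)$. Let $\omega(u)$ be a nondecreasing function of $\|u-u^*\|$ that equals $0$ on $B(u^*,2\delta)$ and $2$ outside $B(u^*,3\delta)$. With $\psi(u)=H(u-G(u))+\omega(u)$, define

$$F=(1-\theta)\bigl[H(u-G(v))-\psi(v)\bigr]+\theta\bigl[\psi(u)-H(v-G(u))\bigr].$$

The second bracket is never smaller than the first. If $u$ or $v$ lies outside $B(u^*,3\delta)$, this follows from $0\le H\le1$ and $\omega(u)+\omega(v)\ge2$. If both lie inside, then

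$$F=H(u-u^*)-H(v-u^*)-\omega(v)+\theta\,(\omega(u)+\omega(v)).\tag{8}$$

Consequently, $F$ depends on $s,a,t,b$ only through $\theta$, and it is nondecreasing in $\theta$.

For $u,v\in B(u^*,2\delta)$ the coefficient of $\theta$ vanishes, and we define $F$ there by (8) without its last term. Unless $u,v\in B(u^*,\delta)$, we have $p+q\ge c^2$, and every derivative of $p$ and $q$ is $O(p+q)$. So $F$ is smooth, and it is bounded together with each of its derivatives. It also satisfies $F(x,y)=-F(y,x)$.

**Sharp wells.** In any dimension, put $W(z)=\xi\sqrt{\xi^2+\|z\|^2}$. Its gradient is a positive multiple of $z$, and

$$\frac{\min\{\xi,\|z\|\}}{\sqrt2}\le\|\nabla W\|\le\xi,\qquad \frac{\xi^3}{(\xi^2+\|z\|^2)^{3/2}}I\preceq\nabla^2W\preceq\frac{\xi}{(\xi^2+\|z\|^2)^{1/2}}I.\tag{9}$$

Let $\zeta_1(s)$ be a radial cutoff equal to $0$ for $\|s\|\le R_0/4$ and to $1$ for $\|s\|\ge R_0/2$. Write $\hat s=s/\|s\|$, and let $\hat s^\perp$ be its rotation by $\pi/2$. With $z=b-S(s)$ and $\zeta=\zeta_1(s)\zeta_2(z)$, define

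$$T(s,b)=\zeta\bigl[W(\langle z,\hat s\rangle)+W(\langle z,\hat s^\perp\rangle)\bigr]+(1-\zeta)W(z).$$

We need three estimates:

$$\|\nabla T\|\le C\xi\ \text{ and }\ \|\nabla^2T\|\le C,\qquad \|\nabla^2_{sb}T\|\le\kappa+\eta+O(\xi),\qquad \langle\nabla_bT,z\rangle\ge\tfrac12\langle\nabla W(z),z\rangle,\tag{10}$$

where $C$ is independent of $r$.

The first holds because $z$ is bounded on the support of $\zeta$, so that $W=O(\xi)$ there.

For the second, all terms not containing a Hessian of $W$ are $O(\xi)$. On the support of $\zeta$, the vector $(\langle z,\hat s\rangle,\langle z,\hat s^\perp\rangle)$ has $b$-derivative of norm one, and $s$-derivative of norm at most $\kappa+\|z\|/\|s\|\le\kappa+\eta$. The vector $z$ obeys the same bounds, and $\nabla^2W\preceq I$.

For the third, the derivative of the bracket in the direction $z$ is at least $\langle\nabla W(z),z\rangle$. The bracket lies between $W(z)$ and $2W(z)$, so differentiating $\zeta$ loses at most $W(z)/4$. This loss occurs only for $\|z\|\ge20$, where $W(z)\le2\langle\nabla W(z),z\rangle$.

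**The game.** Put $\Lambda=8(C+\kappa^2)$ and $s_0=(R_0,0)$, and let

$$E(s)=\Lambda\bigl[W(s-s_0)-W(s+s_0)\bigr].$$

Both $E$ and $\nabla E$ are $O(\xi)$. Let $\chi$ be a radial cutoff equal to one on $B(0,c/8)$ and to zero outside $B(0,c/4)$. Choose two further functions on $[0,\infty)$, independent of $r$.

- $K_1$ is nondecreasing, vanishes on $[0,5]$, and has derivative $1$ on $[6,\infty)$.
- $K_2'(\varrho)$ equals $-2\Lambda\varrho$ near $0$, equals $\Lambda^2(\varrho-R_0)$ near $R_0$, equals $1$ for large $\varrho$, and vanishes only at $0$ and $R_0$.

Define

$$U(x,y)=K_1(\|u\|)+K_2(\|s\|)+\chi(u-G(v))\bigl[W(u-G(v))+E(s)\bigr]+T(t,a),$$

$$f(x,y)=rF(x,y)+U(x,y)-U(y,x).\tag{11}$$

Antisymmetry and property 5 are immediate. For fixed $r$, the derivatives of each positive order are bounded independently of $n$. For fixed $y$, the terms $K_1$, $K_2$ and $T(t,a)$ are coercive in $u$, $s$ and $a$ respectively, and all other terms are bounded. So $f(\cdot,y)$ is coercive.

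**Interaction strength.** Up to $O(r)$, the matrix $\nabla^2_{xy}f$ has only the blocks $(u,v)$, $(s,b)$ and $(a,t)$. These occupy different rows and columns, so it suffices to bound each one. The last two are bounded by (10). Up to $O(r)$, the first is

$$-\chi(u-G(v))\,\nabla^2W(u-G(v))\,DG(v)+\chi(v-G(u))\,DG(u)^\top\nabla^2W(v-G(u)).$$

If both cutoffs are nonzero, then $u,v\in B(u^*,\delta)$ and both Jacobians vanish. Otherwise only one term is present, and its norm is at most $1+\eta$. Thus $\|\nabla^2_{xy}f\|\le\kappa+\eta+O(r)$, which gives property 1.

It remains to classify the nearly stationary points of the minimizer. Fix any $y$, and let $x$ satisfy $\|\nabla_xf(x,y)\|\le\alpha$.

**Step 1: confinement.** The variable $a$ enters only $F$ and $T(t,a)$. Since $F$ is nondecreasing in $\theta$, the vector $\nabla_aF$ is a nonnegative multiple of $a-S(t)$. By (10), $\|\nabla W(a-S(t))\|\le2\alpha$. Since $\alpha=o(\xi)$, inequality (9) gives

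$$\|a-S(t)\|=O(\alpha).$$

All terms of (11) other than those with $K_1,K_2$ have gradient $O(r)$. Hence $\|u\|\le6$, and either $\|s\|=O(r)$ or $\|s\|=R_0+O(r)$. This bounds all critical points, and it gives $p\le101$.

If $\|s\|=O(r)$, then $\nabla_s^2f\preceq(-2\Lambda+C+o(1))I\preceq-\kappa^2I$, as required. From now on, assume that $\|s\|=R_0+O(r)$.

**Step 2: the region in which $u$ sees a bowl.** Write $z=u-G(v)$ for the rest of the proof. We claim that

$$\text{if } 2p\le q \text{ or } u,v\in B(u^*,3\delta),\text{ then } \|z\|=O(r).\tag{12}$$

In both cases $\langle\nabla_uF,z\rangle\ge\langle\nabla H(z),z\rangle$. For $u,v\in B(u^*,3\delta)$ this follows from (8): as $u$ moves away from $u^*$, both $\omega(u)$ and $p$ are nondecreasing, while $q$ is constant. Otherwise $2p\le q$ and $p+q>0$, so $\theta$ and its gradient vanish.

Also $\langle\nabla_uK_1(\|u\|),z\rangle\ge0$, because $\|G(v)\|\le4$. All remaining terms have $u$-gradient $O(\xi)$. Hence $r\|\nabla H(z)\|\le\alpha+O(\xi)$. Since $\|z\|\le10$, claim (12) follows.

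**Step 3: if $\|z\|\ge c/2$, then $x$ is a strict saddle.** By (12), $q<2p\le202$, so $\|b-\kappa s\|<15$. Near the current point, $\zeta=1$ in $T(s,b)$, and $\chi(z)=0$.

Rotate $s$ at fixed norm, and let $\vartheta$ be its angle. Put $m_1=\langle b,\hat s\rangle$ and $m_2=\langle b,\hat s^\perp\rangle$. Then

$$\partial_\vartheta m_1=m_2,\qquad\partial_\vartheta m_2=-m_1,\qquad m_1\ge\kappa R_0-16\ge23,\qquad|m_2|\le15.$$

Only two terms of $f$ depend on $\vartheta$, namely $rF$ and

$$-T(s,b)=-W(m_1-\kappa\|s\|)-W(m_2).$$

Since $\partial_\vartheta q=-2\kappa\|s\|m_2$, the derivative $\partial_\vartheta F$ is a nonnegative multiple of $m_2$. For the other term, (9) gives

$$-\operatorname{sgn}(m_2)\,\partial_\vartheta T\ge\frac{m_1}{\sqrt2}\min\{\xi,|m_2|\}-\xi|m_2|\ge\min\{\xi,|m_2|\}.$$

Here we used $\xi|m_2|\le15\min\{\xi,|m_2|\}$. As $|\partial_\vartheta f|\le\alpha\|s\|$, we conclude that $m_2=O(\alpha)$. In particular, $W''(m_2)=1-o(1)$.

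Differentiating once more, and using $W''\ge0$, gives

$$\partial_\vartheta^2f\le-W''(m_2)\,m_1^2+O(r).$$

On the other hand, $\partial_\vartheta^2f=\|s\|^2\langle\hat s^\perp,\nabla_s^2f\,\hat s^\perp\rangle-\langle\nabla_sf,s\rangle$. Therefore

$$\lambda_{\min}(\nabla_x^2f)\le-(\kappa-16/R_0)^2+o(1)\le-(\kappa-2\eta)^2.$$

**Step 4: if $\|z\|<c/2$, then the landscape separates.** Now $p<c^2/2$. By admissibility, either $q\ge c^2$ or $u,v\in B(u^*,\delta)$. So (12) applies, and $x$ lies in the convex open set

$$\mathcal N=\{(u,s,a):\ \|u-G(v)\|<c/8,\ \|a-S(t)\|<c/8\}.$$

On $\mathcal N$ we have

$$f(\cdot,y)=\bigl[rH(z)+W(z)\bigr]+T(t,a)+g(s)+\text{const},\qquad g(s)=K_2(\|s\|)+E(s)-T(s,b).\tag{13}$$

To check this, consider any point of $\mathcal N$. If $\|v-G(u)\|\ge c$, then $\theta$ and $\chi(v-G(u))$ vanish near it. Otherwise $u,v\in B(u^*,\delta)$, so $G(u)$ is locally constant and (8) holds with $\omega=0$. In both cases the two sides of (13) have the same $x$-gradient, and $\mathcal N$ is connected.

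The first bracket in (13) has the single critical point $z=0$. The bound $\|\nabla_uf\|\le\alpha$ forces $\|z\|=O(\alpha)$, where its Hessian is $I+o(1)$. Likewise, $T(t,\cdot)$ has the single critical point $S(t)$, and its Hessian at $a$ is $I+o(1)$ by Step 1.

**Step 5: the function $g$.** The radial component of $\|\nabla g\|\le\alpha$ gives $|K_2'(\|s\|)|\le3\Lambda\xi$. Hence $\bigl|\|s\|-R_0\bigr|\le\xi/2$.

Let $\varrho=\min\{\|s-s_0\|,\|s+s_0\|\}$, and suppose that $\varrho\ge\xi$. Since $\varrho\le\xi/2+\sqrt2R_0|\sin\vartheta|$, we have $R_0|\sin\vartheta|\ge\varrho/(2\sqrt2)$. Therefore

$$|\langle\nabla E,\hat s^\perp\rangle|=\Lambda\xi R_0|\sin\vartheta|\sum_\pm\bigl(\xi^2+\|s\pm s_0\|^2\bigr)^{-1/2}\ge\frac{\Lambda\xi}{4}>C\xi+\alpha.$$

This contradicts $\|\nabla g\|\le\alpha$. So $s$ lies in one of the two balls $B(\pm s_0,\xi)$. On both, the Hessian of $K_2(\|s\|)$ has radial eigenvalue $\Lambda^2$ and tangential eigenvalue $O(\xi)$. By (9) and (10):

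- On $B(-s_0,\xi)$, the tangential curvature of $g$ is at most $-\Lambda/3+C+o(1)\le-\kappa^2$.
- On $B(s_0,\xi)$, we have $\nabla^2g\succeq(\Lambda/3-C-o(1))I\succeq I$.

**Conclusion.** Fix $r$ small enough for all the estimates above. Every $x$ with $\|\nabla_xf\|\le\alpha$ is of one of two kinds. Either $\lambda_{\min}(\nabla_x^2f)\le-(\kappa-2\eta)^2$, or else $x\in\mathcal N$, $s\in B(s_0,\xi)$ and $\nabla_x^2f\succeq(1-\eta)I$. This proves properties 2 and 4.

A local minimum exists by coercivity, and it must be of the second kind. By (13), it has $u=G(v)$ and $a=S(t)$. Its block $s$ is the unique critical point of the strictly convex function $g$ on $B(s_0,\xi)$. Neither $S$ nor $g$ depends on $G$, which proves property 3. ∎

### A.7 Theorem 10 (Lower bound)

*Proof.* Put $\kappa=\beta_c/\sqrt{\mu_x\mu_y}$, so that $\kappa^2=\max\{1,\gamma_x/\mu_x,\gamma_y/\mu_y\}$. Since $\beta>\beta_c$, we can choose $\eta\in(0,1/10)$ with

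$$\sqrt{\mu_x\mu_y}\ \frac{\kappa+2\eta}{(1-2\eta)^2}\le\beta.$$

Draw $G$ from Lemma 12 with $n=d-4$. Let $f$ be given by Theorem 13, and set

$$\tilde f(x,y)=(1-2\eta)^{-2}f(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y).$$

We have $(1-\eta)/(1-2\eta)^2\ge1$ and $(\kappa-2\eta)/(1-2\eta)\ge\kappa$. So properties 1–3 of Theorem 13, together with antisymmetry, show that $\tilde f$ satisfies Assumptions 3 and 4 with the five prescribed parameters and with $N_x=N_y=1$. Its constants $L,\rho,R,\alpha$ do not depend on $d$.

Choose $\varepsilon\le\alpha$ with $\sqrt{\rho\varepsilon}<\min\{\gamma_x,\gamma_y\}$. At an $\varepsilon$-saddle of $\tilde f$, strictness forces $\nabla_x^2\tilde f\succ0$ and $\nabla_y^2\tilde f\prec0$. In the coordinates of $f$, property 4 applied to both players gives $\|u-G(v)\|<c$ and $\|v-G(u)\|<c$. Hence $u\in B(u^*,\delta)$.

By properties 3 and 5, a full query to $\tilde f$ can be answered with two queries to $G$, as long as no query has entered the closure of $B(u^*,3\delta)$. Query $G$ once more, at the $u$-block of the output. If an algorithm succeeds with $Q$ full queries, this simulation enters the closed ball within $2Q+1$ queries. Lemma 12 now gives the theorem with $c_0=c_1/2$, for all sufficiently large $d$. ∎
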